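\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}

\title{Globally Optimal Training of Deep Polynomial Neural Networks with Signed Weights by a Noncommutative Spectral Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear spectral method of Gautier, Nguyen and Hein finds the global optimum of a shallow polynomial network, but it needs nonnegative data, nonnegative weights and an altered loss. We give a spectral method which needs none of the three. It applies to polynomial networks of any depth, with real weights, arbitrary data, any nonnegative convex loss and a Schatten norm penalty on every layer. The method has no step size, and after polynomially many iterations it certifies that no network of any width is better by more than a prescribed error. The only assumption is one inequality between the degrees of the activations and the exponents of the norms. This inequality is sharp, as training becomes NP-hard immediately beyond it. The optimal networks learn features: they need polynomially fewer samples than every kernel method to learn parities. The proofs replace the positive orthant by the cone of positive semidefinite matrices, and the contraction argument by trace inequalities.
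\end{abstract}

\section{Introduction}

Training a neural network is NP-hard already for three units \cite{BR}, so every guarantee of global optimality has a price. One can make the network so wide that it behaves like a kernel method \cite{JGH,Du}. One can drop the regularizer and ask only that the data be interpolated \cite{NH}. One can also assume that the labels come from a suitable hierarchical model \cite{AL,Dan}, or that they can be queried \cite{Tang}. We are interested in the remaining case, where the data is arbitrary, all layers are trained and regularized, and the features adapt to the labels.

Several lines of work address this case. Haeffele and Vidal \cite{HV} characterize global minima when the regularizer and the network have the same degree of homogeneity, but this does not yield an efficient algorithm. The convex programs of Pilanci and Ergen \cite{PE} for ReLU networks have size exponential in the rank of the data. Bartan and Pilanci \cite{BP} obtain a polynomial-size semidefinite program for one hidden layer of degree two, and extend it to certain deeper architectures in \cite{BP2}. Deep kernel machines \cite{DKM} optimize one Gram matrix per layer. Uniqueness of their optimum is proved there for linear models and only observed for nonlinear ones. Our starting point is the work of Gautier, Nguyen and Hein \cite{GNH}, who use nonlinear Perron--Frobenius theory to train networks with one or two hidden layers by a fixed point iteration. Their argument needs a positive gradient. Therefore data and weights have to be nonnegative, and the sum of all outputs is subtracted from the loss. Moreover, their condition for convergence becomes more restrictive as the width grows.

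We show that the positivity behind such a method need not be imposed. If the activation commutes with linear changes of coordinates, as tensor powers do, then optimality can be expressed through positive semidefinite matrices, whatever the signs of data and weights. This leads to a spectral method for signed networks of any depth and for the actual loss. Its condition involves neither the data nor the width. We know of no earlier method which solves a regularized training problem for fully connected nonlinear networks, on all data sets and outside the kernel regime, in a number of steps polynomial in both sample size and depth. The price is the regularizer, which consists of Schatten norms of sufficiently high order. We prove that this order cannot be lowered, and that the resulting model is stronger than kernel methods.

\section{Main result}\label{sec:main}

We write $\norm{A}_p$ for the Schatten norm, that is the $\ell_p$ norm of the singular values, $A^\dagger$ for the pseudo-inverse, $|A|=(A^TA)^{1/2}$ and $[D]=\{1,\dots,D\}$. The training inputs are the columns $x^1,\dots,x^n$ of a nonzero matrix $X\in\R^{d\times n}$. The loss is any convex function $L\colon\R^{d'\times n}\to[0,\infty)$ of the outputs, for instance the cross-entropy, hinge or squared loss divided by a regularization parameter.

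The network has $D$ hidden layers. For $l\in[D]$ fix a polynomial $\kappa_l(t)=\sum_{j\in J_l}a_{lj}t^j$ of degree $\alpha_l\geq1$ with coefficients $a_{lj}>0$, for example $t^2$ or $(1+t)^3$. For a vector $z$ and a matrix $A$ let
\[
\phi_l(z)=\bigoplus_{j\in J_l}\sqrt{a_{lj}}\,z^{\otimes j},\qquad \Gamma_l(A)=\bigoplus_{j\in J_l}A^{\otimes j}.
\]
Then $\langle\phi_l(z),\phi_l(z')\rangle=\kappa_l(\langle z,z'\rangle)$ and $\phi_l(Az)=\Gamma_l(A)\phi_l(z)$. A network $W=(W_1,\dots,W_{D+1})$ consists of real matrices and computes
\begin{equation}\label{eq:class}
f_W(x)=W_{D+1}\,\phi_D\big(W_D\cdots\phi_1(W_1x)\big).
\end{equation}
The width $m_l$ is the number of rows of $W_l$. On the training data we write $H_0=X$, $Z_l=W_lH_{l-1}$ and $H_l=\phi_l(Z_l)$, where $\phi_l$ acts on each column. Given $p_1,\dots,p_D\in[2,\infty)$ and $p_{D+1}=2$, the training problem is
\begin{equation}\label{eq:problem}
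\Phi^*=\inf_W\Phi(W),\qquad \Phi(W)=L(Z_{D+1})+\Omega(W),\qquad \Omega(W)=\sum_{l=1}^{D+1}\frac1{p_l}\norm{W_l}_{p_l}^{p_l}.
\end{equation}
The infimum runs over networks of all widths. The output has degree $\beta_l=\alpha_l\cdots\alpha_D$ in $W_l$, with $\beta_{D+1}=1$. Our condition on the model is
\begin{equation}\label{eq:tau}
\tau:=\sum_{l=1}^{D+1}\frac{\beta_l}{p_l}\leq1.
\end{equation}

Some more notation is needed to define the method. For $l\in[D]$ define $r_l$, $t_l$ and $\theta$ by
\[
\frac{\beta_l}{r_l}=\sum_{j=1}^{l}\frac{\beta_j}{p_j},\qquad t_l=2\max\{p_l,\alpha_lp_{l+1}\},\qquad \theta=\max_{l\in[D]}\frac{t_l}{r_l}.
\]
We call $W$ \emph{regular} if
\[
m_l=\rank Z_l=\rank H_{l-1}\quad\text{and}\quad W_l=Z_lH_{l-1}^\dagger\qquad\forall l\in[D],
\]
and if $W_{D+1}$ is the minimizer of the strongly convex function $V\mapsto L(VH_D)+\frac12\norm{V}_2^2$. A regular network has widths at most $n$ and is determined by $Z_1,\dots,Z_D$. One such network, denoted $W^0$, is obtained by taking successively as rows of $W_l$ an orthonormal basis of the range of $H_{l-1}$, and then fitting the output layer. On regular networks we consider the perturbed objective
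\[
\Phi_\epsilon(W)=\Phi(W)-\frac\epsilon2\sum_{l=1}^Dr_l\log\det(Z_lZ_l^T).
\]

The $i$-th \emph{marginal} of a matrix on a tensor product is its partial trace over all factors except the $i$-th. For $\rho\succeq0$ on $\bigoplus_{j\in J_l}(\R^{m})^{\otimes j}$, let $\pi(\rho)\in\R^{m\times m}$ be the sum of all marginals of all diagonal blocks of $\rho$. Thus $\pi(\rho)\succeq0$, $\tr\pi(\rho)\leq\alpha_l\tr\rho$, and $\tr(Y\pi(\rho))$ is the derivative of $\tr(\Gamma_l(e^{tY})\rho)$ at $t=0$. The incoming and the outgoing weights of layer $l$ are described by
\[
\mu_l=(W_lW_l^T)^{p_l/2},\qquad \rho_l=(W_{l+1}^TW_{l+1})^{p_{l+1}/2},\qquad \nu_l=\pi(\rho_l).
\]
The method moves $\mu_l$ and $\nu_l$ towards each other. For regular $W$, let $G(W)$ be the regular network with preactivations
\begin{equation}\label{eq:G}
T_l^{1/t_l}Z_l,\qquad\text{where}\qquad T_l=\mu_l^{-1/2}\Big(\mu_l^{1/2}(\nu_l+\epsilon r_lI)\mu_l^{1/2}\Big)^{1/2}\mu_l^{-1/2}.
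\end{equation}
Lemma \ref{le:compare} shows that $G$ is well defined.

\begin{thm}\label{thm:main}
Suppose that $\tau\leq1$. Let $0<\epsilon\leq1/(2nD)$, $R=2L(0)+n+\log\max_lp_l$ and $W^{k+1}=G(W^k)$.
\begin{enumerate}
\item[(i)] $\Phi_\epsilon$ has a minimizer $W^*$ among the regular networks. It is unique up to orthogonal transformations of the hidden layers, which do not change $f_{W^*}$. The minimizers are exactly the fixed points of $G$.
\item[(ii)] For every $k\geq0$,
\[
\Phi_\epsilon(W^k)-\Phi_\epsilon(W^*)\leq\frac R2\Big(1-\frac{\epsilon^2}{4\theta^2R^2}\Big)^k,
\]
and the Gram matrices $Z_l^TZ_l$ of $W^k$ converge linearly to those of $W^*$.
\item[(iii)] Some iterate with $k\leq(\theta R/\epsilon)^2$ satisfies $0\preceq\mu_l-\nu_l\preceq2\epsilon r_lI$ for all $l\in[D]$. Every such iterate satisfies
\[
\Phi(W^k)\leq\Phi^*+2\epsilon nD.
\]
\end{enumerate}
The same holds from any other regular starting point $\tilde W$, if $R$ is increased by $2\max\{0,\Phi_\epsilon(\tilde W)-\Phi_\epsilon(W^0)\}$.
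\end{thm}

Part (iii) concerns the unperturbed problem \eqref{eq:problem}, and the competing networks may be degenerate or arbitrarily wide. We also show that every critical point of $\Phi$ of full rank is a global minimizer (Corollary \ref{cor:critical}), and that \eqref{eq:tau} is sharp (Theorem \ref{thm:hard}).

\paragraph{Choice of the activation:} If $J_l=\{0,\dots,\alpha_l\}$, then every polynomial of degree at most $\alpha_l$ in $z$ is linear in $\phi_l(z)$. So \eqref{eq:class} contains all networks with componentwise activations of these degrees. Conversely, let $W$ be regular, let $z_l(x)$ be its preactivations at an input $x$, and put $K_l=H_l^TH_l$. With $\kappa_l$ applied entrywise, $K_l=\kappa_l(Z_l^TZ_l)$ for $l\in[D]$, and
\[
z_{l+1}(x)=Z_{l+1}K_l^\dagger\,\kappa_l\big(Z_l^Tz_l(x)\big).
\]
Hence the method returns an ordinary network with $n$ units per layer and componentwise activations $\kappa_l$. The tensor form serves to define the regularizer. In \cite{GNH} the units need different exponents, because a unique optimum must otherwise be invariant under their permutations. This problem does not arise here, as only the Gram matrices are unique.

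\paragraph{Dependence of the cost on the model parameters:} The tensors are never formed. With $\circ$ the entrywise product, we have $W_lW_l^T=Z_lK_{l-1}^\dagger Z_l^T$, $\rho_l=H_lQ_lH_l^T$ and
\begin{equation}\label{eq:kernel}
\nu_l=Z_l\big(Q_l\circ\kappa_l'(Z_l^TZ_l)\big)Z_l^T,\qquad Q_l=K_l^\dagger Z_{l+1}^T(W_{l+1}W_{l+1}^T)^{p_{l+1}/2-1}Z_{l+1}K_l^\dagger.
\end{equation}
An iteration thus takes $O(D)$ matrix products, entrywise evaluations and eigendecompositions of size at most $n$, and one kernel fit of the output layer. For the squared loss this fit is a linear system. We count these operations as exact and do not analyze rounding errors. The choice $p_l=2D\beta_l$ gives $\tau=1$ and $\theta=2D$. An error $\delta\leq1$ in \eqref{eq:problem} is then certified within $16n^2D^4R^2/\delta^2$ iterations. The total degree $\beta_1$, which can be exponential in the depth, enters this bound only through its logarithm, and the conditioning of the data does not enter at all. Unlike in \cite{GNH}, the linear rate depends on $\epsilon$.

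\paragraph{Proof Strategy:} For $D=1$, problem \eqref{eq:problem} becomes convex in $|W_1|^{p_1}$ once the output layer is eliminated, by the concavity theorems of Lieb and Ando \cite{Lieb,Ando}. For a linear activation this is the setting of multi-task feature learning \cite{AMPY} and, with diagonal matrices, of multiple kernel learning \cite{Kloft}. For $D\geq2$ we know of no such substitution, since the weights of different layers do not commute. Instead we compare two networks directly. The preactivations of any network are linear images $A_lZ_l$ of those of a regular network. We measure $A_l$ in a Schatten norm weighted by $\mu_l$ or $\nu_l$, and show in Section \ref{sec:trace} how this quantity passes through a linear layer and through an activation. In Section \ref{sec:nets} the resulting inequalities telescope, and only the differences $\mu_l-\nu_l$ remain. The same differences bound from below the progress made by $G$. The balancing of adjacent layers in \eqref{eq:G} is related to tensor scaling \cite{BFG}, and its alternation with a kernel fit to \cite{AMPY} and to recursive feature machines \cite{RFM}.

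\section{From the optimization problem to trace inequalities}\label{sec:trace}

We use three standard facts \cite{Bhatia,Araki}. H\"older's inequality states that $\norm{AB}_r\leq\norm A_p\norm B_s$ if $1/r=1/p+1/s$. By Weyl's theorem, the $\ell_p$ norm of the eigenvalues of $A$ is at most $\norm A_p$. The Araki--Lieb--Thirring inequality states that $\tr(BAB)^q\leq\tr(B^qA^qB^q)$ for $A,B\succeq0$ and $q\geq1$.

The first lemma is an instance of complex interpolation for Kosaki's weighted spaces \cite{Kosaki}, in the manner of Beigi \cite{Beigi}. We include the proof. We use the conventions $\rho^0=I$ and $1/0=\infty$.

\begin{lem}\label{le:holder}
Let $\rho\succeq0$ act on $\mathbb C^m\otimes\mathbb C^{m'}$ and have marginals $\rho_1,\rho_2$. If $a,b\geq0$ and $a+b\leq\frac12$, then for all complex matrices $A,B$ with $m$ and $m'$ columns,
\[
\norm{(A\otimes B)\rho^{a+b}}_{1/(a+b)}\leq\norm{A\rho_1^a}_{1/a}\,\norm{B\rho_2^b}_{1/b}.
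\]
\end{lem}
\begin{proof}
By continuity we may assume $\rho\succ0$. The claim is clear for $(a,b)=(0,0)$. For $(\frac12,0)$ it follows from $\norm{(A\otimes I)\rho^{1/2}}_2=\norm{A\rho_1^{1/2}}_2$, and likewise for $(0,\frac12)$. So it suffices to show that the set of pairs for which it holds is convex.

Suppose that it holds for $(a_0,b_0)$ and $(a_1,b_1)$. Put $a(z)=(1-z)a_0+za_1$, define $b(z)$ in the same way, and let $c(z)=a(z)+b(z)$. Fix $\lambda\in(0,1)$, write $a,b,c$ for the values at $\lambda$, and normalize $\norm{A\rho_1^a}_{1/a}=\norm{B\rho_2^b}_{1/b}=1$. If $a=0$, then $a(z)$ vanishes identically and we put $A(z)=A$. Otherwise the polar decomposition gives $A\rho_1^a=UP^a$ with $\norm U_\infty\leq1$, $P\succeq0$ and $\tr P=1$, and we put $A(z)=UP^{a(z)}\rho_1^{-a(z)}$. Here complex powers of a singular matrix are taken to be zero on its kernel. In both cases $A(\lambda)=A$ and
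\[
\norm{A(z)\rho_1^{a_j}}_{1/a_j}\leq1\qquad\text{if }\operatorname{Re}z=j\in\{0,1\}.
\]
Define $B(z)$ in the same way. By duality and the polar decomposition there are $Q\succeq0$ and $V$ with $\tr Q=1$ and $\norm V_\infty\leq1$ such that the function
\[
g(z)=\tr\Big(Q^{1-c(z)}\,V\big(A(z)\otimes B(z)\big)\rho^{c(z)}\Big)
\]
satisfies $g(\lambda)=\norm{(A\otimes B)\rho^c}_{1/c}$. This function is entire and bounded on the strip $0\leq\operatorname{Re}z\leq1$. For $\operatorname{Re}z=j\in\{0,1\}$, H\"older's inequality and the claim for $(a_j,b_j)$ give $|g(z)|\leq1$. The three lines theorem yields $g(\lambda)\leq1$.
\end{proof}

Let $\rho\succeq0$ act on $(\R^m)^{\otimes j}$ with marginals $\rho_1,\dots,\rho_j$, and let $s\geq2$ and $r\geq js$. We add a one-dimensional factor with exponent $1/s-j/r$ and apply Lemma \ref{le:holder} repeatedly. This gives
\begin{equation}\label{eq:product}
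\norm{A^{\otimes j}\rho^{1/s}}_s\leq(\tr\rho)^{1/s-j/r}\prod_{i=1}^j\norm{A\rho_i^{1/r}}_r.
\end{equation}

The quantity which we propagate through the network is, for $r\geq2$ and $\mu\succeq0$,
\[
E_r(A,\mu)=\frac1r\Big(\norm{A\mu^{1/r}}_r^r-\tr\mu\Big).
\]
It is positively homogeneous in $\mu$. The next lemma is Epstein's concavity theorem \cite{Epstein}.

\begin{lem}\label{le:super}
For $r\geq2$ and $\mu,\nu\succeq0$ we have $E_r(A,\mu)+E_r(A,\nu)\leq E_r(A,\mu+\nu)$. In particular $E_r(A,\cdot)$ is concave.
\end{lem}
\begin{proof}
Apply Lemma \ref{le:holder} to $\rho=\mu\otimes e_1e_1^T+\nu\otimes e_2e_2^T$, $B=I$ and $(a,b)=(1/r,0)$.
\end{proof}

We can now pass through an activation.

\begin{lem}\label{le:activation}
If $s\geq2$ and $r\geq\alpha_ls$, then $E_s(\Gamma_l(A),\rho)\leq E_r(A,\pi(\rho))$ for all $A$ and all $\rho\succeq0$.
\end{lem}
\begin{proof}
Let $\rho^{(j)}$, $j\in J_l$, be the diagonal blocks of $\rho$, with marginals $\rho^{(j)}_i$. If $U$ acts as $\pm I$ on each summand, then $E_s(\Gamma_l(A),U\rho U)=E_s(\Gamma_l(A),\rho)$. The average of $U\rho U$ over all signs is $\bigoplus_j\rho^{(j)}$, so concavity gives
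\[
E_s(\Gamma_l(A),\rho)\leq\sum_{j\in J_l}E_s(A^{\otimes j},\rho^{(j)}).
\]
By \eqref{eq:product} and the weighted inequality of arithmetic and geometric means,
\[
\norm{A^{\otimes j}(\rho^{(j)})^{1/s}}_s^s\leq\Big(1-\frac{js}r\Big)\tr\rho^{(j)}+\frac sr\sum_{i=1}^j\norm{A(\rho^{(j)}_i)^{1/r}}_r^r.
\]
As all marginals have the trace of $\rho^{(j)}$, this says that $E_s(A^{\otimes j},\rho^{(j)})\leq\sum_iE_r(A,\rho^{(j)}_i)$. Sum over $j$ and use Lemma \ref{le:super}.
\end{proof}

Next we pass through a linear layer.

\begin{lem}\label{le:linear}
Let $W$ have full row rank, and let $1/r=1/p+1/s\leq\frac12$ with $p,s\in[2,\infty)$. Then for all $W'$ and $B$,
\[
E_r\big(W'BW^\dagger,(WW^T)^{p/2}\big)\leq\frac1p\big(\norm{W'}_p^p-\norm W_p^p\big)+E_s\big(B,(W^TW)^{p/2}\big).
\]
For $B=I$ and $r=p$ the same holds without the last term.
\end{lem}
\begin{proof}
Let $W=U\Lambda V^T$ be a singular value decomposition with $\Lambda$ square and invertible. Put $\mu=U\Lambda^pU^T$ and $\rho=V\Lambda^pV^T$. Since $p/r-1=p/s$, we have $W^\dagger\mu^{1/r}=\rho^{1/s}VU^T$. The inequalities of H\"older and Young give
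\[
\frac1r\norm{W'BW^\dagger\mu^{1/r}}_r^r\leq\frac1r\norm{W'}_p^r\,\norm{B\rho^{1/s}}_s^r\leq\frac1p\norm{W'}_p^p+\frac1s\norm{B\rho^{1/s}}_s^s.
\]
Now subtract $\frac1r\tr\mu=\frac1p\norm W_p^p+\frac1s\tr\rho$. For the last claim use $W^\dagger\mu^{1/p}=VU^T$.
\end{proof}

The last lemma of this section bounds the cost of a change of coordinates.

\begin{lem}\label{le:major}
For $g,h\succ0$ and $p\geq2$,
\[
\norm{gWh}_p^p\leq\tfrac12\tr\big(g^{2p}(WW^T)^{p/2}\big)+\tfrac12\tr\big(h^{2p}(W^TW)^{p/2}\big).
\]
\end{lem}
\begin{proof}
The positive semidefinite matrix $gWh^2W^Tg$ is similar to $g^2Wh^2W^T$. By Weyl's theorem and H\"older's inequality, $\norm{gWh}_p^2\leq\norm{g^2W}_p\norm{Wh^2}_p$. Hence $\norm{gWh}_p^p\leq\frac12\norm{g^2W}_p^p+\frac12\norm{Wh^2}_p^p$. Apply the Araki--Lieb--Thirring inequality with $q=p/2$ to both terms.
\end{proof}

\section{Application to Neural Networks}\label{sec:nets}

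Put $s_0=\infty$, $s_l=r_l/\alpha_l$ for $1\leq l<D$, and $s_D=2$. By the definition of $r_l$ we have $1/r_l=1/p_l+1/s_{l-1}$ for $l\in[D]$. Until Section \ref{sec:hard} we assume $\tau\leq1$. Then $r_l\geq2\beta_l$, and therefore
\begin{equation}\label{eq:exponents}
s_l\geq2\quad\text{and}\quad r_l\geq\alpha_ls_l\qquad\forall l\in[D].
\end{equation}
Given a regular network $W$ and an arbitrary network $W'$, we define the \emph{comparison maps}
\[
A_l=W_l'\,\Gamma_{l-1}(A_{l-1})\,W_l^\dagger,\qquad l\in[D].
\]
Here and below $\Gamma_0(\cdot)$ is the identity of $\R^d$.

\begin{lem}\label{le:compare}
Let $W$ be regular.
\begin{enumerate}
\item[(a)] For every $W'$ we have $Z_l'=A_lZ_l$ and $H_l'=\Gamma_l(A_l)H_l$. If $W'$ is regular, then all $A_l$ are invertible.
\item[(b)] Let $g_1,\dots,g_D$ be invertible, $g_{D+1}=I$ and $\hat W_l=g_lW_l\Gamma_{l-1}(g_{l-1}^{-1})$. Then $f_{\hat W}=f_W$. There is exactly one regular network $W'$ with $Z_l'=g_lZ_l$ for $l\in[D]$, and $\Phi(W')\leq\Phi(\hat W)$.
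\end{enumerate}
\end{lem}
\begin{proof}
(a) By regularity, $W_l^\dagger W_l$ is the projection onto the range of $H_{l-1}$. So by induction $A_lZ_l=W_l'\Gamma_{l-1}(A_{l-1})H_{l-1}=W_l'H_{l-1}'=Z_l'$. If $W'$ is regular, we can exchange the two networks. Hence $Z_l$ and $Z_l'$ have the same rank, and both have full row rank.

(b) The network $\hat W$ has preactivations $g_lZ_l$ and features $\hat H_l=\Gamma_l(g_l)H_l$, whose ranks are those of $Z_l$ and $H_l$. For $l\in[D]$, multiply $\hat W_l$ on the right by the projection $\hat H_{l-1}\hat H_{l-1}^\dagger$. This keeps the preactivations and does not increase any norm. Then refit the output layer.
\end{proof}

The following theorem is the core of the paper. It bounds the distance to the global optimum in terms of the weights of the current network alone.

\begin{thm}\label{thm:certificate}
Let $W$ be regular and suppose that $S_l:=\mu_l-\nu_l\succeq0$ for all $l\in[D]$. Then for every network $W'$, of any widths,
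\[
\Phi(W')-\Phi(W)\geq\sum_{l=1}^DE_{r_l}(A_l,S_l)\geq-\sum_{l=1}^D\frac{\tr S_l}{r_l}.
\]
\end{thm}
\begin{proof}
For $l\in[D]$, Lemma \ref{le:linear} followed by Lemma \ref{le:activation}, which applies by \eqref{eq:exponents}, gives
\begin{equation}\label{eq:hidden}
\frac1{p_l}\big(\norm{W_l'}_{p_l}^{p_l}-\norm{W_l}_{p_l}^{p_l}\big)\geq E_{r_l}(A_l,\mu_l)-E_{r_{l-1}}(A_{l-1},\nu_{l-1}).
\end{equation}
The last term is absent for $l=1$. Now write $V=W_{D+1}$, $V'=W_{D+1}'$ and $B=\Gamma_D(A_D)$. As $V$ is optimal for $H_D$, there is a subgradient $Y$ of $L$ at $VH_D$ with $V=-YH_D^T$. Thus
\[
L(V'H_D')-L(VH_D)\geq\langle Y,(V'B-V)H_D\rangle=\norm V_2^2-\langle VB^T,V'\rangle.
\]
We bound $\langle VB^T,V'\rangle\leq\frac12\norm{VB^T}_2^2+\frac12\norm{V'}_2^2$ and recall that $\rho_D=V^TV$. With Lemma \ref{le:activation} this yields
\begin{equation}\label{eq:output}
L(V'H_D')+\tfrac12\norm{V'}_2^2-L(VH_D)-\tfrac12\norm V_2^2\geq-E_2(B,\rho_D)\geq-E_{r_D}(A_D,\nu_D).
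\end{equation}
Adding \eqref{eq:output} and all inequalities \eqref{eq:hidden}, we obtain
\[
\Phi(W')-\Phi(W)\geq\sum_{l=1}^D\big[E_{r_l}(A_l,\mu_l)-E_{r_l}(A_l,\nu_l)\big].
\]
By Lemma \ref{le:super} the $l$-th term is at least $E_{r_l}(A_l,S_l)$, which is at least $-\tr S_l/r_l$ by definition.
\end{proof}

\begin{cor}\label{cor:critical}
Let $L$ be differentiable. If $W$ is a critical point of $\Phi$ with $\rank Z_l=\rank H_{l-1}$ for all $l\in[D]$, then $\Phi(W)=\Phi^*$.
\end{cor}
\begin{proof}
Let $P$ project onto the orthogonal complement of the range of $H_{l-1}$. Along $W_l(I+tP)$ the loss is constant and $\Phi$ has derivative $\tr(P|W_l|^{p_l})$ at $t=0$. So $W_lP=0$ for all $l\in[D+1]$. We may therefore replace each $\R^{m_l}$ by the range of $Z_l$. This gives a critical point with the same value, and it is regular since $\Phi$ is convex in the output layer. Along the curve $(e^{tY}W_l,\,W_{l+1}\Gamma_l(e^{-tY}))$ the loss is again constant, and the derivative of $\Phi$ is $\tr(YS_l)$. Hence all $S_l$ vanish and Theorem \ref{thm:certificate} applies.
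\end{proof}

We turn to the perturbed objective. For regular $W$ let
\[
\Sigma_l=\frac{\mu_l-\nu_l}{\epsilon r_l},\qquad \res(W)=\sum_{l=1}^D\norm{\Sigma_l-I}_2^2.
\]
The matrix $T_l$ in \eqref{eq:G} is the unique positive definite solution of $T\mu_lT=\nu_l+\epsilon r_lI$. Hence $G(W)=W$ if and only if $\res(W)=0$. For $C\succ0$ let $\omega(C)=\tr(C-I)-\log\det C$. This function is nonnegative and vanishes only at $C=I$.

\begin{lem}\label{le:gap}
Let $W,W'$ be regular and $\res(W)\leq\frac14$. Then
\[
\Phi_\epsilon(W')-\Phi_\epsilon(W)\geq\epsilon\sum_{l=1}^D\omega(C_l)-\epsilon\res(W),\qquad\text{where }C_l=\big|A_l\Sigma_l^{1/r_l}\big|^{r_l}.
\]
\end{lem}
\begin{proof}
We have $\Sigma_l\succeq\frac12I$, so Theorem \ref{thm:certificate} applies. Together with $Z_l'=A_lZ_l$ it gives
\[
\Phi_\epsilon(W')-\Phi_\epsilon(W)\geq\sum_{l=1}^D\big[E_{r_l}(A_l,\epsilon r_l\Sigma_l)-\epsilon r_l\log|\det A_l|\big].
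\]
Here $E_{r_l}(A_l,\epsilon r_l\Sigma_l)=\epsilon(\tr C_l-\tr\Sigma_l)$ and $r_l\log|\det A_l|=\log\det C_l-\log\det\Sigma_l$. So the $l$-th term equals $\epsilon\,\omega(C_l)-\epsilon\,\omega(\Sigma_l)$. Finally $\omega(\Sigma_l)\leq\norm{\Sigma_l-I}_2^2$, because $u-\log(1+u)\leq u^2$ for $u\geq-\frac12$.
\end{proof}

\begin{lem}\label{le:descent}
For every regular $W$,
\[
\Phi_\epsilon(W)-\Phi_\epsilon(G(W))\geq\frac{\epsilon^2\res(W)}{\theta^2(\Omega(W)+\epsilon)}.
\]
\end{lem}
\begin{proof}
Put $g_l=T_l^{1/t_l}$ and $\tilde\nu_l=\nu_l+\epsilon r_lI$. Lemmas \ref{le:compare}(b) and \ref{le:major} give
\[
\Phi(G(W))-\Phi(W)\leq\sum_{l=1}^D\Big[\frac{\tr\big((g_l^{2p_l}-I)\mu_l\big)}{2p_l}+\frac{\tr\big((\Gamma_l(g_l^{-2p_{l+1}})-I)\rho_l\big)}{2p_{l+1}}\Big].
\]
For positive numbers with $jq\leq t$, the weighted inequality of arithmetic and geometric means implies
\[
\frac{(x_1\cdots x_j)^q-1}q\leq\sum_{i=1}^j\frac{x_i^t-1}t.
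\]
We apply this with $t=t_l$ in an eigenbasis of $g_l$, once with $j=1$, $q=2p_l$ and once with $j\in J_l$, $q=2p_{l+1}$. It shows that the $l$-th bracket is at most $t_l^{-1}[\tr((T_l-I)\mu_l)+\tr((T_l^{-1}-I)\nu_l)]$. The $l$-th logarithmic term of $\Phi_\epsilon$ changes by $\epsilon r_lt_l^{-1}\log\det T_l^{-1}\leq\epsilon r_lt_l^{-1}\tr(T_l^{-1}-I)$. Using $\tilde\nu_l=T_l\mu_lT_l$, we get
\begin{align*}
\Phi_\epsilon(G(W))-\Phi_\epsilon(W)&\leq\sum_{l=1}^D\frac1{t_l}\Big[\tr\big((T_l-I)\mu_l\big)+\tr\big((T_l^{-1}-I)\tilde\nu_l\big)\Big]\\
&=-\sum_{l=1}^D\frac1{t_l}\norm{(T_l-I)\mu_l^{1/2}}_2^2.
\end{align*}
On the other hand, $\epsilon r_l(I-\Sigma_l)=\tilde\nu_l-\mu_l=(T_l-I)\mu_lT_l+\mu_l(T_l-I)$ and $\norm{\mu_l^{1/2}T_l}_\infty^2=\norm{\tilde\nu_l}_\infty$. Therefore
\[
\epsilon^2r_l^2\norm{\Sigma_l-I}_2^2\leq2\big(\norm{\mu_l}_\infty+\norm{\tilde\nu_l}_\infty\big)\norm{(T_l-I)\mu_l^{1/2}}_2^2.
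\]
Since $r_l\leq p_l$, we have
\[
\norm{\mu_l}_\infty+\norm{\tilde\nu_l}_\infty\leq\norm{W_l}_{p_l}^{p_l}+\alpha_l\norm{W_{l+1}}_{p_{l+1}}^{p_{l+1}}+\epsilon r_l\leq\tfrac12t_l\big(\Omega(W)+\epsilon\big).
\]
The claim follows from $t_l\leq\theta r_l$.
\end{proof}

\begin{lem}\label{le:bounded}
With $\epsilon$ and $R$ as in Theorem \ref{thm:main}, every regular $W$ satisfies
\[
\Phi_\epsilon(W)-\Phi_\epsilon(W^0)\geq\tfrac12\big(\Omega(W)-R\big).
\]
Moreover, $\Phi_\epsilon$ attains its minimum among the regular networks.
\end{lem}
\begin{proof}
Let $A_l$ be the comparison maps with $Z_l=A_lZ_l^0$. Put $p=\max_lp_l$ and $M=1+p\,\Omega(W)$. Then $\norm{W_l}_\infty\leq M^{1/p_l}$ and $\norm{(W_l^0)^\dagger}_\infty=1$. Since $1/r_l=1/p_l+\alpha_{l-1}/r_{l-1}$ for $l\geq2$, induction gives $\norm{A_l}_\infty\leq M^{1/r_l}$. Hence
\begin{equation}\label{eq:det}
r_l\log|\det A_l|\leq n\log M\leq n\big(\log p+\Omega(W)\big).
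\end{equation}
Furthermore $\Phi(W^0)\leq L(0)+\sum_{l\leq D}m_l/p_l\leq L(0)+n/2$. The first claim now follows from $L\geq0$ and $\epsilon nD\leq\frac12$.

Along a minimizing sequence the widths are constant and $\Omega$ is bounded, so we may assume that the weights converge. Each term $\log|\det A_l|$ is bounded above by \eqref{eq:det}. As $\Phi_\epsilon$ is bounded above, each is also bounded below. So the $A_l$ converge to invertible matrices, and no $Z_l$ or $H_l$ loses rank in the limit. The identities $W_l=Z_lH_{l-1}^\dagger$ and the optimality of the output layer thus pass to the limit, which is a regular minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) A minimizer $W^*$ exists by Lemma \ref{le:bounded}. Every minimizer has $\res=0$ by Lemma \ref{le:descent}, and every regular network with $\res=0$ is a minimizer by Lemma \ref{le:gap}. The latter lemma also gives
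\begin{equation}\label{eq:growth}
\Phi_\epsilon(W')-\Phi_\epsilon(W^*)\geq\epsilon\sum_{l=1}^D\omega\big(|A_l|^{r_l}\big),\qquad\text{where }Z_l'=A_lZ_l^*.
\end{equation}
So for any other minimizer $W'$ the $A_l$ are orthogonal. Then $W_l'=A_lW_l^*\Gamma_{l-1}(A_{l-1})^T$, with $A_{D+1}=I$, and $f_{W'}=f_{W^*}$.

(ii) Let $\Delta_k=\Phi_\epsilon(W^k)-\Phi_\epsilon(W^*)$. This sequence does not increase, so Lemma \ref{le:bounded} gives
\begin{equation}\label{eq:apriori}
\Omega(W^k)\leq R\qquad\text{and}\qquad\Delta_k\leq R/2.
\end{equation}
From another starting point, \eqref{eq:apriori} holds with the increased value of $R$. As $\epsilon\leq R$, Lemma \ref{le:descent} implies
\begin{equation}\label{eq:step}
\Delta_k-\Delta_{k+1}\geq\frac{\epsilon^2}{2\theta^2R}\res(W^k).
\end{equation}
We also have $\Delta_k\leq2R\res(W^k)$. This follows from Lemma \ref{le:gap} if $\res(W^k)\leq\frac14$, and from \eqref{eq:apriori} otherwise. Together with \eqref{eq:step} it proves the rate. On its sublevel sets, $\omega(C)$ is at least a constant times $\norm{C-I}_2^2$. So by \eqref{eq:growth} the matrices $A_l^TA_l$ of the iterates converge linearly to $I$, which proves the claim on the Gram matrices.

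(iii) If $\res(W^k)>1$ for all $k\leq(\theta R/\epsilon)^2$, then \eqref{eq:step} gives $\Delta_0>R/2$, contradicting \eqref{eq:apriori}. If $\res(W^k)\leq1$, then $0\preceq\Sigma_l\preceq2I$ for all $l$, which is the stated condition. Under this condition Theorem \ref{thm:certificate} gives $\Phi(W^k)-\Phi^*\leq\epsilon\sum_l\tr\Sigma_l\leq2\epsilon nD$.
\end{proof}

\subsection{Neural networks beyond the threshold}\label{sec:hard}

For $\tau>1$ the regularizer acts like an $\ell_u$ quasi-norm with $u=1/\tau<1$. Minimizing such a quasi-norm is NP-hard \cite{GJY}, and a quasi-norm is also behind the hardness result of \cite{BP} for shallow quadratic networks with weight decay. Inequality \eqref{eq:product} lets us use this idea at any depth.

\begin{thm}\label{thm:hard}
Fix $D$, activations $\kappa_l(t)=t^{\alpha_l}$ and rational exponents $p_l\geq2$ with $1<\tau\leq(1+\alpha_D)/2$. Then it is NP-hard to approximate $\Phi^*$ with additive error $n^{-2}$. This holds even if $L$ is a sum of convex piecewise linear functions of the individual outputs $f_W(x^i)$ and $L(0)\leq n^{O(1)}$.
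\end{thm}

For $D=1$ the theorem covers all exponents $2\leq p_1<2\alpha_1$, and Theorem \ref{thm:main} covers all others.

\begin{proof}
Let $u=1/\tau$, $w_l=u\beta_l/p_l$ and $c=\tau\prod_{l=1}^{D+1}\beta_l^{-w_l}$. The $w_l$ sum to one. Let $f=f_W$ map $\R^N$ to $\R^N$ and put $y_j=f_j(e_j)$. We first show that
\begin{equation}\label{eq:quasi}
\Omega(W)\geq c\sum_{j=1}^N|y_j|^u.
\end{equation}
The upper bound on $\tau$ means that $r_D\geq2$, and thus $s_l>r_{l+1}\geq2$ for $l<D$. Evaluate the network at $X=I$. Then $H_l=Z_l^{\otimes\alpha_l}P$ for the isometry $P\colon e_j\mapsto e_j^{\otimes\alpha_l}$, and all marginals of the projection $PP^T$ equal $I$. For $l<D$, H\"older's inequality and \eqref{eq:product} give
\[
\norm{Z_{l+1}}_{r_{l+1}}\leq\norm{W_{l+1}}_{p_{l+1}}\norm{H_l}_{s_l}\leq\norm{W_{l+1}}_{p_{l+1}}\norm{Z_l}_{r_l}^{\alpha_l}.
\]
Let $v_j$ be the rows of $W_{D+1}$ and $z_j$ the columns of $Z_D$. We have $|y_j|\leq\norm{v_j}_2\norm{z_j}_2^{\alpha_D}$, and $\sum_j\norm{z_j}_2^{r_D}\leq\norm{Z_D}_{r_D}^{r_D}$ as $r_D\geq2$. Since $\tau=\frac12+\alpha_D/r_D$, the scalar H\"older inequality yields
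\[
\Big(\sum_j|y_j|^u\Big)^\tau\leq\norm{W_{D+1}}_2\norm{Z_D}_{r_D}^{\alpha_D}\leq\prod_{l=1}^{D+1}\norm{W_l}_{p_l}^{\beta_l}.
\]
Now \eqref{eq:quasi} follows from $\Omega(W)=\tau\sum_lw_l\norm{W_l}_{p_l}^{p_l}/\beta_l$ and the inequality of arithmetic and geometric means. For $y\in\{0,1\}^N$ equality is attained with $f_j(x)=y_jx_j^\beta$, where $\beta=\beta_1$. Indeed, it suffices to use one separate path for each $j$ with $y_j=1$, with weight $(c\beta_l/\tau)^{1/p_l}$ in layer $l$.

We reduce from Exact Cover by 3-Sets \cite{GJ}. Let $M\in\{0,1\}^{3m\times N}$, $N\geq m$, have three ones in each column. The question is whether $My=\ones$ for some $y\in\{0,1\}^N$. We may assume that $N$ is large. Let $\Lambda=N^C$ for a large integer constant $C$, and put $\eta=\Lambda^{-2}$ and $\zeta=N/\Lambda$. The $n=\beta N+1$ inputs are $\ones$ and $x^{j,a}=\ones+(a\eta-1)e_j$ for $j\in[N]$ and $a=0,\dots,\beta-1$. The loss is
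\[
L=\Lambda\Big(\norm{Mf(\ones)-\ones}_{\ell_1}+\sum_j\dist\big(f_j(\ones),[0,1]\big)+\eta^{1-\beta}\sum_{j,a}|f_j(x^{j,a})|\Big),
\]
so that $L(0)=3m\Lambda$. If $y$ is an exact cover, the network above shows that $\Phi^*\leq cm+O(\zeta)$.

Suppose that there is no exact cover, and let $\Phi(W)\leq cm+1$. Then each of the three terms in parentheses is $O(\zeta)$. The polynomial $s\mapsto f_j(\ones+(s-1)e_j)$ has degree at most $\beta$, and the coefficient of $s^\beta$ is $y_j$. The Lagrange polynomials of the nodes $a\eta$ have modulus at most $\eta^{1-\beta}$ at $s=1$. Hence
\[
f_j(\ones)=y_j\prod_{a=0}^{\beta-1}(1-a\eta)+O(\zeta).
\]
Let $\bar y$ be the projection of $f(\ones)$ onto $[0,1]^N$. Then $|y_j-\bar y_j|=O(\zeta)$ and $\norm{M\bar y-\ones}_{\ell_1}=O(\zeta)$, so $\sum_j\bar y_j\geq m-O(\zeta)$. If every $\bar y_j$ were within $1/(2N)$ of $\{0,1\}$, rounding would give an exact cover. So some $\bar y_j$ is not, and by concavity it satisfies $\bar y_j^u-\bar y_j\geq(2^{-u}-2^{-1})/N$. All other coordinates satisfy $\bar y_j^u\geq\bar y_j$. By \eqref{eq:quasi},
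\[
\Phi(W)\geq cm+c\,(2^{-u}-2^{-1})/N-O(N\zeta^u).
\]
For $C$ large enough, the values of $\Phi^*$ in the two cases are separated by a gap of order $1/N$, which exceeds $2n^{-2}$.
\end{proof}

\section{Comparison with kernel methods}

As all $p_l$ tend to infinity, the hidden layers lose any incentive to prefer one direction to another. One may therefore suspect that \eqref{eq:tau} admits only kernel methods in disguise. We show that this is not so.

Let $\kappa_l(t)=t^{\alpha_l}$ with $\alpha_D\geq2$, let $\tau\leq1$ and $\beta=\beta_1$. The input of layer $l$ has degree $q_l=\beta/\beta_l$ in $x$. Put
\[
\gamma=\sum_{l=1}^D\frac{2\beta_l}{p_l}\Big\lceil\frac{q_l}2\Big\rceil.
\]
The inputs $x^i$ are independent and uniform on $\{-1,1\}^d$ with $d\geq\beta$, and the norms $L^1,L^2$ refer to this distribution. By a kernel method we mean any method whose output lies in a space of at most $n$ dimensions which may depend on the inputs but not on the labels. This covers every fixed kernel and every loss.

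\begin{thm}\label{thm:features}
Let $g$ be computed by a network with scalar output and $\Omega\leq1$. Let $0<\delta\leq1$ and $L(F)=\frac1{\delta n}\sum_i|F_i-g(x^i)|$, and let $W$ be the iterate of Theorem \ref{thm:main}(iii) for $\epsilon=1/(2nD)$. If $n\geq\delta^{-2}d^{\beta-\gamma}\log d$, then
\[
\E\norm{f_W-g}_{L^2}\leq C\delta,
\]
where $C$ depends only on the $\alpha_l$ and $p_l$. This applies to all parities $\chi_U(x)=\prod_{i\in U}x_i$ with $|U|=\beta$. In contrast, every kernel method has expected $L^2$ error at least $1-n/\binom d\beta$ on one of these parities.
\end{thm}

\begin{proof}
The constant $C$ may change from line to line. For an arbitrary network $W$ let $B_0=I$ and $B_l=(W_lB_{l-1})^{\otimes\alpha_l}$, so that $f_W(x)=W_{D+1}B_Dx^{\otimes\beta}$. Let $\Xi\in(\R^d)^{\otimes\beta}$ be a symmetric tensor of unit length, $\Xi_q$ its $d^q\times d^{\beta-q}$ unfolding and $\sigma_q=\Xi_q\Xi_q^T$. By symmetry, all $\alpha_l$ marginals of $\sigma_{q_{l+1}}$ equal $\sigma_{q_l}$. Put $N_l=\norm{B_l\sigma_{q_{l+1}}^{1/s_l}}_{s_l}$, so that $N_0=1$ and $N_D=\norm{B_D\Xi}_2$. By \eqref{eq:product} and H\"older's inequality,
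\[
N_l\leq\norm{W_lB_{l-1}\sigma_{q_l}^{1/r_l}}_{r_l}^{\alpha_l}\leq\big(\norm{W_l}_{p_l}\,N_{l-1}\,\norm{\Xi_{q_l}}_\infty^{2/p_l}\big)^{\alpha_l}.
\]
Let $\lambda_l=2\beta_l/p_l$ and $\lambda_0=1-\sum_{l=1}^D\lambda_l\geq0$. By homogeneity, every symmetric $\Xi$ satisfies
\begin{equation}\label{eq:dual}
\sup_{\Omega(W)\leq2}|W_{D+1}B_D\Xi|\leq C\,\norm\Xi_2^{\lambda_0}\prod_{l=1}^D\norm{\Xi_{q_l}}_\infty^{\lambda_l}.
\end{equation}

Take $\Xi=\sum_i\xi_i(x^i)^{\otimes\beta}$ with independent random signs $\xi_i$. Then $\E\norm\Xi_2\leq(nd^\beta)^{1/2}$. For the unfoldings we use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}. It states that a sum $Y$ of independent centered $d_1\times d_2$ matrices of operator norm at most $b$ satisfies
\[
\E\norm Y_\infty\leq\sqrt{2v\log(d_1+d_2)}+\tfrac b3\log(d_1+d_2),\qquad v=\max\{\norm{\E YY^T}_\infty,\norm{\E Y^TY}_\infty\}.
\]
The matrix $\E\,x^{\otimes q}(x^{\otimes q})^T$ is a direct sum of all-ones blocks. Each block consists of the $q$-tuples with a given set of indices of odd multiplicity, so it has size at most $q!\,d^{\lfloor q/2\rfloor}$. For $Y=\Xi_q$ with $q\leq\beta/2$ we thus have $v\leq Cnd^{\beta-\lceil q/2\rceil}$ and $b=d^{\beta/2}$. As $\alpha_D\geq2$, we have $q_l\leq\beta/2$ for $l\in[D]$. Hence $\gamma\leq\beta/2$ and $n\geq d^{\beta/2}\log d$, and therefore
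\[
\E\norm{\Xi_{q_l}}_\infty\leq C\big(nd^{\beta-\lceil q_l/2\rceil}\log d\big)^{1/2}.
\]
We take expectations in \eqref{eq:dual} and use H\"older's inequality. This bounds the Rademacher complexity:
\[
\E\sup_{\Omega(W)\leq2}\frac1n\Big|\sum_i\xi_if_W(x^i)\Big|\leq C\big(d^{\beta-\gamma}\log d/n\big)^{1/2}\leq C\delta.
\]

Since $\Phi^*\leq1$, the trained network has $\Phi(W)\leq2$. So $\Omega(W)\leq2$ and its mean absolute training error is at most $2\delta$. Symmetrization and the contraction principle \cite{LT} give $\E\norm{f_W-g}_{L^1}\leq C\delta$. A polynomial $h$ of degree at most $\beta$ on the cube satisfies $\norm h_{L^2}\leq e^\beta\norm h_{L^1}$ \cite[Theorem 9.22]{OD}. This proves the first claim.

To compute $\chi_U$, let $W_1$ select the coordinates in $U$, and let $W_{l+1}$ select the products of $\beta_{l+1}$ disjoint groups of $\alpha_l$ units. Each $W_l$ has $\beta_l$ orthonormal rows, so $\Omega=\tau\leq1$.

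The last claim is the usual dimension argument, see e.g.\ \cite{KMS}. Let $P$ be the orthogonal projection in $L^2$ onto the space used by the method. Its error on $\chi_U$ is at least $\norm{\chi_U-P\chi_U}_{L^2}\geq1-\norm{P\chi_U}_{L^2}^2$. The parities are orthonormal, so $\sum_U\norm{P\chi_U}_{L^2}^2\leq n$. Now average over $U$ and over the inputs.
\end{proof}

Every hidden layer contributes to $\gamma$. For $p_l=2D\beta_l$ we always have $\gamma\geq1$, and for quadratic activations $\gamma=2^{D-1}/D$. The theorem separates the model from kernel methods. It does not compete with algorithms designed for parities. Our proofs rely on the identity $\phi_l(Az)=\Gamma_l(A)\phi_l(z)$ with tensor powers of bounded degree, so they say nothing about ReLU networks, nor about widths below those of regular networks.

\begin{center}
Noncommutative Spectral Method\\[2pt]
\fbox{\begin{minipage}{0.92\textwidth}
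\textbf{Input:} Data $X$, convex loss $L\geq0$, a model with $\tau\leq1$, accuracy $\delta\in(0,1]$.\\[3pt]
\begin{tabular}{ll}
1 & Set $\epsilon=\delta/(2nD)$ and $W=W^0$\\
2 & Compute $\mu_l$ and $\nu_l$ for $l\in[D]$, using \eqref{eq:kernel}\\
3 & \textbf{If} $0\preceq\mu_l-\nu_l\preceq2\epsilon r_lI$ for all $l\in[D]$, \textbf{stop}\\
4 & $Z_l\leftarrow T_l^{1/t_l}Z_l$ for all $l\in[D]$, with $T_l$ as in \eqref{eq:G}\\
5 & Fit the output layer with the kernel matrix $\kappa_D(Z_D^TZ_D)$ and go to 2
\end{tabular}\\[3pt]
\textbf{Output:} A network $W$ with $\Phi(W)\leq\Phi^*+\delta$, after at most $(2nD\theta R/\delta)^2$ updates.
\end{minipage}}
\end{center}

\end{document}
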